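# Sharp Perturbation Bounds for Linear Programming in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Renegar [15] bounded the solutions of an LP, and the response of its optimal value to changes in the data, in terms of the distances from the LP to primal and dual infeasibility. His theorem requires a reflexive space and closed cones. His examples show that the bound on the optimal value has the right order for infinitesimal perturbations.

We strengthen the theorem in three ways.

- We remove reflexivity, completeness and closedness. Only the attainment of primal extrema is lost, and this loss is unavoidable.
- For perturbations of finite size, we determine exactly how far the optimal value can rise or fall, in the worst case over instances with a given norm and given distances to infeasibility.
- We show that the same bounds hold for nonlinear, nonconvex perturbations of linear growth. For the bound on the fall in value, a nonlinear perturbation of the constraints must be continuous and have finite-dimensional range.

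The main tool is the Hahn-Banach Theorem. We use it to show that feasibility under rank-one perturbations can replace completeness in the open mapping theorem. Brouwer's theorem handles the nonlinear terms.

Let $X,Y$ be real normed spaces, and let $C_X\subseteq X$, $C_Y\subseteq Y$ be convex cones containing the origin. An instance $d=(A,b,c^*)$ consists of a bounded linear operator $A:X\to Y$, a vector $b\in Y$ and a functional $c^*\in X^*$. It defines an LP and its dual:

$$
\begin{aligned}
d:&\quad \sup\{c^*x:\ x\in C_X,\ b-Ax\in C_Y\},\\
d^*:&\quad \inf\{y^*b:\ y^*\in C_Y^*,\ y^*A-c^*\in C_X^*\}.
\end{aligned}
$$

Here $C_X^*$ and $C_Y^*$ are the cones of continuous linear functionals that are non-negative on $C_X$ and $C_Y$. We write $Feas(d)$, $Opt(d)$ and $val(d)$ for the feasible set, optimal set and optimal value, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Weak duality, $val(d)\le val(d^*)$, always holds. The residual of $x\in C_X$ is

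$$res(x):=dist(b-Ax,\,C_Y).$$

The cones are fixed, and instances are normed by $\|d\|:=\max\{\|A\|,\|b\|,\|c^*\|\}$. As in [15], $Pri\emptyset$ and $Dual\emptyset$ are the sets of primal infeasible and dual infeasible instances. Throughout, $B$ and $C$ are any real numbers with $B\ge\|b\|$ and $C\ge\|c^*\|$. Our two hypotheses involve real numbers $\rho$ and $\sigma$:

$$0<\rho\le dist(d,Pri\emptyset),\tag{P}$$

$$0<\sigma\le dist(d,Dual\emptyset).\tag{D}$$

Let $\alpha,\beta,\gamma\ge0$. A *perturbation of size* $(\alpha,\beta,\gamma)$ is a pair of maps $g:X\to Y$, $h:X\to\mathbf R$ satisfying

$$\|g(x)\|\le\beta+\alpha\|x\|,\qquad |h(x)|\le\gamma\|x\|\qquad(x\in X).$$

It gives the perturbed program

$$d':\quad \sup\{c^*x+h(x):\ x\in C_X,\ b-Ax-g(x)\in C_Y\}.$$

A *linear* perturbation $d'=d+\Delta d$ is the case $g(x)=(\Delta A)x-\Delta b$, $h=\Delta c^*$, with $\|\Delta A\|\le\alpha$, $\|\Delta b\|\le\beta$ and $\|\Delta c^*\|\le\gamma$. We call $g$ *admissible* if it is affine, or if it is continuous and takes its values in a finite-dimensional subspace. In particular, every continuous $g$ is admissible when $Y$ is finite dimensional.

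To state the bounds, define for $e,r\ge0$

$$D(e,r):=\max\left\{\frac e\rho,\ \frac{er}{\rho+e}\right\}.$$

This function is non-decreasing in each argument. If $\alpha<\sigma$, put

$$R:=\frac{B+\beta}{\sigma-\alpha},\qquad E:=\beta+\alpha R,$$

and let $\Phi:=\max\{\Phi_1,\Phi_2\}$, where

$$\Phi_1:=\gamma R+C\min\left\{D(E,R),\ R+\frac B\rho\right\},\qquad
\Phi_2:=\frac{BC}\rho-\frac{(\sigma-\gamma)\,C\,(B-\beta)^+}{\rho\sigma+\alpha C}.$$

Here $s^+:=\max\{s,0\}$. If $\alpha<\rho$, define $\Psi,\Psi_1,\Psi_2$ by interchanging $(\rho,B,\beta)$ with $(\sigma,C,\gamma)$ in all of these formulas, including those for $D$, $R$ and $E$.

**Theorem 1.1** *Let $X,Y$ be arbitrary real normed spaces and let $C_X,C_Y$ be arbitrary convex cones containing the origin. If $d$ satisfies (P), then (1), (2) and (3) hold.*

*(1)* $\ \inf\{\|x\|:x\in Feas(d)\}\le dist(b,C_Y)/\rho\le B/\rho$.

*(2) Every $x'\in C_X$ satisfies $dist(x',Feas(d))\le D(res(x'),\|x'\|)$.*

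*(3) $val(d)=val(d^*)\ge-BC/\rho$. If this value is finite, then $d^*$ has an optimal solution of norm at most $\max\{C,val(d)\}/\rho$.*

*If $d$ satisfies both (P) and (D), then (4) and (5) hold.*

*(4) $val(d)\le BC/\sigma$, and every maximizing sequence $\{x_i\}\subseteq Feas(d)$ satisfies*

$$\limsup\|x_i\|\le\frac B\sigma\max\left\{1,\frac C\rho\right\}.$$

*(5) Let $d'$ arise from a perturbation of size $(\alpha,\beta,\gamma)$.*

- *(a) If $\alpha,\gamma<\sigma$, then $val(d')-val(d)\le\Phi$.*
- *(b) If $\alpha,\beta<\rho$ and $g$ is admissible, then $val(d)-val(d')\le\Psi$.*

*If in addition $X$ is reflexive and the cones are closed, then the infima in (1) and (2) are attained, and $Opt(d)\neq\emptyset$ in (4).*

The bounds in (5) are attained by very small polyhedral LP's.

**Theorem 1.2** *Fix $0<\rho\le B$, $0<\sigma\le C$ and $\alpha,\beta,\gamma\ge0$. Consider polyhedral LP's with at most two variables and at most two constraints besides sign constraints, satisfying*

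$$\|b\|=B,\quad\|c^*\|=C,\quad\|A\|\le\max\{\rho,\sigma\},\quad dist(d,Pri\emptyset)=\rho,\quad dist(d,Dual\emptyset)=\sigma,$$

*and their linear perturbations of size $(\alpha,\beta,\gamma)$.*

- *(a) If $\alpha,\gamma<\sigma$, equality occurs in (5a). If $\alpha\ge\sigma$ or $\gamma>\sigma$, then $val(d')=\infty$ occurs.*
- *(b) If $\alpha,\beta<\rho$, equality occurs in (5b). If $\alpha\ge\rho$ or $\beta>\rho$, then $val(d')=-\infty$ occurs.*

A finite distance to infeasibility is at most $\|d\|$, because $Pri\emptyset$ and $Dual\emptyset$ are invariant under positive scaling. The choice $B=C=\|d\|$ therefore meets the restrictions $\rho\le B$, $\sigma\le C$. With this choice, $\Phi$ and $\Psi$ are the exact worst cases for a given norm and given finite distances. If $B<\rho$ or $C<\sigma$, the bounds remain valid, but we do not claim that they are exact.

For comparison, let $\rho,\sigma$ equal the two distances, assumed finite, and take $B=\|b\|$, $C=\|c^*\|$. For linear perturbations with $\delta:=\max\{\alpha,\beta,\gamma\}<\min\{\rho,\sigma\}$, Theorem 1.1(5) of [15] bounds $|val(d')-val(d)|$ by

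$$\|d\|\left[\frac{\alpha(B+\beta)(C+\gamma)}{(\sigma-\delta)(\rho-\delta)\min\{\rho,\sigma\}}+\frac{\beta(C+\gamma)}{(\rho-\delta)\sigma}+\frac{\gamma(B+\beta)}{(\sigma-\delta)\rho}\right].\tag{1.1}$$

(We read its first term as a product, in agreement with the first-order expansion given there.) Section 4 shows that $\Phi$ and $\Psi$ never exceed (1.1).

The difference can be large. If $B=C=\|d\|=1$, $\rho=\sigma$ and $\alpha=\beta=\gamma=\delta<\rho$, then

$$\Phi=\Psi=\frac{\delta(1+\delta)}{\rho-\delta}\left(1+\frac{1+\rho}{\rho^2+\delta}\right).$$

The cubic rate $\delta/\rho^3$ found in [15] thus persists only until $\delta$ is about $\rho^2$. For $\rho^2\le\delta\le\rho/2$ the worst case stays of order $1/\rho$, while (1.1) grows to order $1/\rho^2$. Note also that (5a) places no restriction on $\beta$, and (5b) none on $\gamma$.

Much has been learned about the distances since [15]. They were characterized by Renegar [16] in the reflexive setting and by Freund and Vera [4] in finite dimensions. Peña [14] showed the importance of rank-one perturbations; see also Lewis [13]. Lewis [11, 12], Dontchev, Lewis and Rockafellar [2] and Ioffe [8] developed the theory for closed convex processes and inclusions in Banach spaces. In the Banach setting with closed cones, our Lemma 2.2 and the absence of a duality gap are essentially known from these works and Robinson [18]. Our contribution to that part of the theory is to dispense with completeness and closedness. The convex-combination argument behind the factor $e/(\rho+e)$ goes back to Robinson [17, 18].

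On the optimal value, Freund and Ordóñez [3] extended bounds of Renegar's type to closed convex ground sets in finite dimensions. Cánovas, López, Parra and Toledo [1] gave Lipschitz constants for semi-infinite LP's in terms of the two distances. Gisbert, Cánovas, Parra and Toledo [5] and Hladík [7] studied the first-order sensitivity of an individual finite LP. To our knowledge, the exact bounds $\Phi$ and $\Psi$ are new even for polyhedral LP's, as is their validity for nonlinear perturbations. The use of Brouwer's theorem for merely continuous perturbations is classical; cf. Halkin [6].

From here on we write $v:=val(d)$ and $v':=val(d')$. No space is assumed complete, and no cone closed, unless we say so.

## 2 Duality Gaps

We show that (P) alone rules out a duality gap. We start from a standard sandwich form of the Hahn-Banach Theorem, whose short proof we include.

**Lemma 2.1** *Let $\pi$ be a sublinear function on a real vector space $Z$. Let $G\subseteq Z\times\mathbf R$ be a convex cone containing the origin, with $s\le\pi(z)$ for all $(z,s)\in G$. Then there is a linear $\varphi\le\pi$ with $s\le\varphi(z)$ for all $(z,s)\in G$.*

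**Proof.** Put $\tilde\pi(z):=\inf\{\pi(z+z')-s':(z',s')\in G\}$. Then $-\pi(-z)\le\tilde\pi(z)\le\pi(z)$, and $\tilde\pi$ is sublinear because $G$ is a convex cone. Choose a linear $\varphi\le\tilde\pi$. For $(z,s)\in G$ we have $\varphi(-z)\le\tilde\pi(-z)\le-s$. $\square$

The next lemma takes the place of the open mapping theorem. Its proof separates in $X\times\mathbf R$, one direction $u$ at a time, so no closure is ever taken in $Y$.

**Lemma 2.2** *Let $p,q>0$. Assume $(A+\Delta A,b+\Delta b,c^*)$ is feasible whenever $\|\Delta A\|<p$ and $\|\Delta b\|<q$. Then for every $u\in Y$ and $\epsilon>0$ there exist $x_1\in C_X$ and $t\ge0$ with*

$$tb-Ax_1-u\in C_Y,\qquad p\|x_1\|+qt\le\|u\|+\epsilon.$$

**Proof.** Let $M:=\|u\|+\epsilon$ and $\pi(x,t):=(p\|x\|+q|t|)/M$. Consider the convex cone

$$G:=\{((x,t),s):\ x\in C_X,\ t\ge0,\ s\in\mathbf R,\ tb-Ax-su\in C_Y\}.$$

Suppose the conclusion fails. Then $s\le\pi(x,t)$ on $G$. This is trivial if $s\le0$, and it follows on dividing by $s$ if $s>0$. Lemma 2.1 gives $x^*\in X^*$ and $\tau\in\mathbf R$ with $\|x^*\|\le p/M$, $|\tau|\le q/M$ and

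$$s\le x^*x+\tau t\qquad\text{for all }((x,t),s)\in G.\tag{2.1}$$

Since $\|u\|<M$, we can choose $\eta>0$ with $|\tau+\eta|\,\|u\|<q$. Define

$$(\Delta A)x:=(x^*x)u,\qquad\Delta b:=-(\tau+\eta)u.$$

Then $\|\Delta A\|<p$ and $\|\Delta b\|<q$, so the perturbed instance has a feasible point $x$. Its feasibility says that $((x,1),\,x^*x+\tau+\eta)\in G$. Now (2.1) gives $\eta\le0$, a contradiction. $\square$

**Corollary 2.3** *Under the assumption of Lemma 2.2, for every $x_0\in C_X$ and $\epsilon>0$ there exist $x_1\in C_X$ and $t\ge0$ with*

$$\frac{x_0+x_1}{1+t}\in Feas(d),\qquad p\|x_1\|+qt\le res(x_0)+\epsilon.$$

**Proof.** Choose $u$ with $b-Ax_0+u\in C_Y$ and $\|u\|\le res(x_0)+\epsilon/2$. Apply the lemma with $\epsilon/2$. Adding the two inclusions gives $(1+t)b-A(x_0+x_1)\in C_Y$. $\square$

Under (P), both results apply with $p=q=\rho$.

**Proposition 2.4** *Assume (P). Then $v=val(d^*)$. If $v$ is finite and $L:=\max\{C,v\}/\rho$, then*

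$$c^*x\le v+L\,res(x)\qquad\text{for all }x\in C_X,\tag{2.2}$$

*and $d^*$ has an optimal solution of norm at most $L$.*

**Proof.** By (P), $v>-\infty$. If $v=\infty$, weak duality finishes the proof, so assume $v$ is finite. Corollary 2.3 with $x_0=x$ gives

$$c^*x\le(1+t)v+C\|x_1\|\le v+\rho L(t+\|x_1\|)\le v+L(res(x)+\epsilon).$$

This proves (2.2).

Let $x\in C_X$, $k\in C_Y$ and $t>0$. Applying (2.2) to $x/t$ yields

$$c^*x-tv\le L\|Ax+k-tb\|.$$

By continuity this also holds for $t=0$. Apply Lemma 2.1 to the cone of all pairs $(Ax+k-tb,\ c^*x-tv)$. We obtain $y^*\in Y^*$ with $\|y^*\|\le L$ and

$$c^*x-tv\le y^*(Ax+k-tb)\qquad(x\in C_X,\ k\in C_Y,\ t\ge0).$$

Setting two of $x,k,t$ to zero at a time gives $y^*A-c^*\in C_X^*$, $y^*\in C_Y^*$ and $y^*b\le v$. By weak duality, $y^*$ is optimal and $y^*b=v$. $\square$

## 3 Bounds

We treat the instance $d$ first, then the rise in value under perturbation, and finally the fall.

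**Proposition 3.1** *Assume (P). Every $x'\in C_X$ satisfies $dist(x',Feas(d))\le D(res(x'),\|x'\|)$. In particular, $dist(0,Feas(d))\le dist(b,C_Y)/\rho\le B/\rho$ and $v\ge-BC/\rho$.*

**Proof.** Put $r:=\|x'\|$ and $s:=(res(x')+\epsilon)/\rho$. Corollary 2.3 gives a feasible point $x=(x'+x_1)/(1+t)$ with $\|x_1\|+t\le s$. Hence

$$\|x-x'\|=\frac{\|x_1-tx'\|}{1+t}\le\frac{s-t+tr}{1+t}\le\max\left\{s,\frac{sr}{1+s}\right\}.$$

The last step holds because a linear-fractional function of $t\in[0,s]$ is monotone. Let $\epsilon\downarrow0$. The remaining assertions follow by taking $x'=0$. $\square$

The following lemma is proved by a rank-one argument from [15]. That argument needs neither reflexivity nor closedness.

**Lemma 3.2** *Assume (D). Every $x\in C_X$ satisfies*

$$\sigma\|x\|\le\max\{dist(-Ax,C_Y),\,-c^*x\}\le\max\{B+res(x),\,-c^*x\}.$$

**Proof.** The second inequality is the triangle inequality. Suppose the first fails at $x$. We may scale so that $\|x\|=1$.

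Choose $u$ with $\|u\|<\sigma$ and $-Ax-u\in C_Y$. Choose $\mu$ with $\max\{0,-c^*x\}<\mu<\sigma$, and choose $x^*\in X^*$ with $\|x^*\|=x^*x=1$. Put

$$\tilde Az:=Az+(x^*z)u,\qquad\tilde c^*:=c^*+\mu x^*.$$

By (D), the dual of $(\tilde A,b,\tilde c^*)$ has a feasible point $y^*$. Since $-\tilde Ax\in C_Y$, we obtain $0\ge y^*\tilde Ax\ge\tilde c^*x>0$, a contradiction. $\square$

**Proposition 3.3** *Assume (P) and (D). Then $v\le BC/\sigma$, and every maximizing sequence satisfies*

$$\limsup\|x_i\|\le\xi:=\frac{\max\{B,-v\}}\sigma.$$

**Proof.** By Lemma 3.2, feasible points satisfy $\sigma\|x\|\le\max\{B,-c^*x\}$. This gives the second assertion. It also shows that a feasible point with $c^*x>0$ has norm at most $B/\sigma$, which gives the first. $\square$

**Proposition 3.4** *Assume (P), (D) and $\alpha,\gamma<\sigma$. Then $v'-v\le\Phi$.*

**Proof.** Let $x'$ be feasible for $d'$. Put $r:=\|x'\|$ and $z:=c^*x'$. Then $res(x')\le\beta+\alpha r$, and it suffices to prove $z+\gamma r-v\le\Phi$.

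Suppose first that $r\le R$. Then $res(x')\le E$, and Proposition 3.1 gives

$$dist(x',Feas(d))\le\min\{D(E,R),\ R+B/\rho\}.$$

Since $z\le v+C\,dist(x',Feas(d))$, we have $z+\gamma r-v\le\Phi_1$.

Now suppose $r>R$. Then $\sigma r>B+\beta+\alpha r$, so Lemma 3.2 forces $z\le-\sigma r$. If $v>C$, then $z+\gamma r-v<0\le\Phi_1$. If $v\le C$, then (2.2) holds with $L=C/\rho$. Combining it with $z\le-\sigma r$ and $v\ge-BC/\rho$, we find

$$z+\gamma r-v\le\min\left\{\frac{\beta C}\rho+\Big(\gamma+\frac{\alpha C}\rho\Big)r,\ \ \frac{BC}\rho-(\sigma-\gamma)r\right\}.\tag{3.1}$$

If $\beta>B$, the second expression is at most $BC/\rho=\Phi_2$. If $\beta\le B$, both expressions equal $\Phi_2$ when $r$ is

$$r_0:=\frac{C(B-\beta)^+}{\rho\sigma+\alpha C}.\tag{3.2}$$

The first expression is non-decreasing in $r$ and the second is decreasing, so their minimum never exceeds $\Phi_2$. $\square$

To bound the fall in value we must construct feasible points for $d'$. This is the only place where admissibility is used.

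**Lemma 3.5** *Assume (P), $\alpha,\beta<\rho$, and that $g$ is admissible. For every $x_0\in C_X$ and $\epsilon>0$ there exist $x_1\in C_X$ and $t\ge0$ such that $(x_0+x_1)/(1+t)$ is feasible for $d'$ and*

$$(\rho-\alpha)\|x_1\|+(\rho-\beta)t\le res(x_0)+\beta+\alpha\|x_0\|+\epsilon.$$

**Proof.** Suppose $g$ is affine. The growth bound implies $g(x)=(\Delta A)x-\Delta b$ with $\|\Delta A\|\le\alpha$ and $\|\Delta b\|\le\beta$. The instance $(A+\Delta A,b+\Delta b,c^*)$ satisfies the assumption of Lemma 2.2 with $p=\rho-\alpha$ and $q=\rho-\beta$. The residual of $x_0$ in this instance is at most $res(x_0)+\beta+\alpha\|x_0\|$. Corollary 2.3 gives the result.

Now suppose $g$ is continuous with finite-dimensional range. Let $\eta:=\min\{1,\epsilon/2\}$, and choose $u_0$ with

$$b-Ax_0+u_0\in C_Y,\qquad\|u_0\|\le res(x_0)+\eta.\tag{3.3}$$

Let $V$ be a finite-dimensional subspace of $Y$ containing $u_0$ and $g(X)$. Put

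$$K_0:=\|u_0\|+\beta+\alpha\|x_0\|,\qquad\theta:=\frac{\max\{\alpha,\beta\}}\rho<1,\qquad M:=\frac{K_0+1}{1-\theta}.$$

Let $U$ be the closed ball of radius $M$ about the origin in $V$.

Triangulate a simplex of $V$ containing $U$ into simplices of diameter at most $\eta/2$. At each vertex $u$, choose $(x_1(u),t(u))$ by Lemma 2.2, with $p=q=\rho$ and tolerance $\eta/2$. Extend this choice affinely over each simplex. By convexity of the cones and the norm, we obtain continuous maps $x_1:U\to C_X$ and $t:U\to[0,\infty)$ with

$$t(u)b-Ax_1(u)-u\in C_Y,\qquad\rho\big(\|x_1(u)\|+t(u)\big)\le\|u\|+\eta.\tag{3.4}$$

Define a continuous map $T:U\to V$ by

$$T(u):=u_0+(1+t(u))\,g\!\left(\frac{x_0+x_1(u)}{1+t(u)}\right).$$

The growth bound on $g$ and (3.4) give

$$\|T(u)\|\le K_0+\alpha\|x_1(u)\|+\beta t(u)\le K_0+\theta(M+\eta)\le M.\tag{3.5}$$

By Brouwer's theorem, $T$ has a fixed point $u$. Write $x_1=x_1(u)$, $t=t(u)$ and $x'=(x_0+x_1)/(1+t)$. Then $u-u_0=(1+t)g(x')$. Adding the inclusions in (3.3) and (3.4) therefore gives

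$$(1+t)\big(b-Ax'-g(x')\big)\in C_Y.$$

So $x'$ is feasible for $d'$. Finally, (3.4), $u=T(u)$ and the first inequality of (3.5) give

$$\rho(\|x_1\|+t)\le K_0+\alpha\|x_1\|+\beta t+\eta.$$

Since $K_0+\eta\le res(x_0)+\beta+\alpha\|x_0\|+\epsilon$, this is the required bound. $\square$

**Lemma 3.6** *Under the assumptions of Lemma 3.5, put $S:=(C+\gamma)/(\rho-\alpha)$. Let $x_0\in C_X$, and let $w,K$ be real numbers with*

$$w\le c^*x_0-\gamma\|x_0\|,\qquad K\ge res(x_0)+\beta+\alpha\|x_0\|.$$

*Then*

$$v'\ge w-K\max\left\{S,\ \frac w{\rho-\beta+K}\right\}.$$

**Proof.** At the point supplied by Lemma 3.5, the objective of $d'$ is at least

$$\frac{w-(C+\gamma)\|x_1\|}{1+t}\ \ge\ \frac{w-S\big(K+\epsilon-(\rho-\beta)t\big)}{1+t},$$

and $0\le t\le(K+\epsilon)/(\rho-\beta)$. The right side is monotone in $t$, so it is at least the smaller of its values at the two endpoints. As $\epsilon\downarrow0$, these values tend to $w-KS$ and $w-Kw/(\rho-\beta+K)$. $\square$

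**Proposition 3.7** *Assume (P), (D), $\alpha,\beta<\rho$, and that $g$ is admissible. Then $v-v'\le\Psi$.*

**Proof.** With $S$ as above and $F:=\gamma+\alpha S$, the definitions read

$$\Psi_1=\beta S+B\min\left\{\max\Big\{\frac F\sigma,\frac{FS}{\sigma+F}\Big\},\ S+\frac C\sigma\right\},\qquad
\Psi_2=\frac{BC}\sigma-\frac{(\rho-\beta)B(C-\gamma)^+}{\rho\sigma+\alpha B}.$$

We apply Lemma 3.6 twice. Taking $x_0=0$, $w=0$ and $K=B+\beta$ gives

$$v-v'\le\beta S+BS+v.\tag{3.6}$$

Next, let $\xi$ be as in Proposition 3.3. For any $\epsilon>0$, a point far enough along a maximizing sequence allows $w=v-\gamma\xi-\epsilon$ and $K=\beta+\alpha\xi+\epsilon$. Letting $\epsilon\downarrow0$ gives

$$v-v'\le\gamma\xi+(\beta+\alpha\xi)\max\left\{S,\ \frac{v-\gamma\xi}{\rho+\alpha\xi}\right\}.\tag{3.7}$$

Suppose the maximum in (3.7) equals $S$. Then $v-v'\le\beta S+F\xi$. If $v\ge-B$, then $\xi=B/\sigma$, so $v-v'\le\beta S+BF/\sigma$. If $v<-B$, then $v=-\sigma\xi$, and (3.6) gives

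$$v-v'\le\beta S+\min\{F\xi,\ BS-\sigma\xi\}\le\beta S+\frac{BFS}{\sigma+F}.$$

In both cases, (3.6) and $v\le BC/\sigma$ also give $v-v'\le\beta S+B(S+C/\sigma)$. Hence $v-v'\le\Psi_1$.

Suppose instead that the maximum exceeds $S$. Then $v>\gamma\xi\ge0$, so $\xi=B/\sigma$. Since $v\le C\xi$, we have $\gamma<C$. Replacing $v$ by $C\xi$ on the right of (3.7) gives

$$v-v'\le\gamma\xi+\frac{(\beta+\alpha\xi)(C-\gamma)\xi}{\rho+\alpha\xi}=C\xi-\frac{(\rho-\beta)(C-\gamma)\xi}{\rho+\alpha\xi}=\Psi_2.\qquad\square$$

## 4 Proof of Theorem 1.1

Statements (1) and (2) are Proposition 3.1. Statement (3) follows from Propositions 2.4 and 3.1. Statement (4) follows from Proposition 3.3 and $-v\le BC/\rho$. Statements (5a) and (5b) are Propositions 3.4 and 3.7.

Suppose $X$ is reflexive and the cones are closed. Then $Feas(d)$ is closed and convex, hence weakly closed. Minimizing sequences in (1) and (2) are bounded, and so are maximizing sequences in (4). Each therefore has a subsequence converging weakly to a feasible point. The norm is weakly lower semicontinuous and $c^*$ is weakly continuous, so the limit attains the extremum. $\square$

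We now verify the comparison with [15]. Take $B=\|b\|$ and $C=\|c^*\|$, and let $\rho,\sigma$ be the two distances, assumed finite. Then $B,C,\rho,\sigma\le\|d\|$.

A point feasible for the right-hand side $b+\Delta b$ has residual at most $\|\Delta b\|$, and $D(e,r)\le e\max\{1,r\}/\rho$. Also $\max\{1,C/\rho\}\le\|d\|/\rho$. Thus our statements (1)–(4) imply those of [15].

For (5), the identity $\sigma R=B+E$ gives $R/(\rho+E)\le\max\{B,\rho\}/(\rho\sigma)$. Hence $D(E,R)\le E\|d\|/(\rho\sigma)$, and

$$\Phi_1\le\gamma R+(\beta+\alpha R)\frac{C\|d\|}{\rho\sigma}.$$

Moreover, $\Phi_2$ is at most the first expression in (3.1) evaluated at $r_0$, and $r_0\le BC/(\rho\sigma)$. Hence

$$\Phi_2\le\frac{\beta C}\rho+\Big(\gamma+\frac{\alpha C}\rho\Big)\frac{BC}{\rho\sigma}.$$

In both displays, the factors multiplying $\alpha$, $\beta$ and $\gamma$ are at most the corresponding factors in (1.1). So $\Phi$ is at most (1.1). Since (1.1) is unchanged by the interchange defining $\Psi$, the same holds for $\Psi$.

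## 5 Examples

We prove Theorem 1.2 using three small LP's, and then examine the hypotheses of Theorem 1.1. Variables carry the $\ell_1$-norm and right-hand sides the $\ell_\infty$-norm, so $\|d\|$ is the largest absolute value of a coefficient.

Assume $0<\rho\le B$, $0<\sigma\le C$ and $\alpha,\gamma<\sigma$. Put

$$a:=\frac{\rho+E}R,\qquad b_1:=\max\{\rho R-E,\,-B\},$$

and consider

$$
\begin{array}{lll}
d_1: & \max\ Cx & \text{s.t. }\ ax\le\rho,\quad\sigma x\le B,\quad x\ge0;\\[3pt]
d_2: & \max\ Cx & \text{s.t. }\ \rho x\le b_1,\quad\sigma x\le B,\quad x\in\mathbf R;\\[3pt]
d_3: & \max\ -Cx_1-\sigma x_2 & \text{s.t. }\ -\rho x_1-\dfrac{\rho\sigma}Cx_2\le-B,\quad x_1,x_2\ge0.
\end{array}
$$

Since $\rho+E\le B+E=\sigma R$, we have $0<a\le\sigma$. We use $d_2$ only when $\rho R<\rho+E$. In that case $\rho<\sigma$ and $-B\le b_1<\rho$.

**Lemma 5.1** *The instances $d_1$ and $d_3$, and the instance $d_2$ when $\rho R<\rho+E$, have the norms and distances listed in Theorem 1.2.*

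**Proof.** The norms can be read off from the coefficients.

Consider a perturbation of norm less than $\rho$. In $d_1$, the origin stays feasible. In $d_2$, both constraint coefficients stay positive, so every sufficiently negative $x$ is feasible. In $d_3$, the constraint coefficient of $x_1$ stays negative, so a large $x_1$ is feasible. Conversely, $d_1$ becomes infeasible if its first right-hand side is lowered by more than $\rho$. So does $d_2$ if its first constraint coefficient and $b_1$ are both lowered by $\rho$, and so does $d_3$ if $A$ is replaced by $0$. Thus each primal distance is $\rho$.

Consider a perturbation of norm less than $\sigma$. In $d_1$ and $d_2$, the second constraint coefficient and the objective coefficient stay positive, so the dual has a feasible point with $y_1=0$. In $d_3$, the objective coefficients stay negative, so $y=0$ is dual feasible. Conversely, replacing $A$ by $0$ makes the duals of $d_1$ and $d_2$ infeasible, and raising the objective coefficient of $x_2$ by more than $\sigma$ makes $d_3$ unbounded. Thus each dual distance is $\sigma$. $\square$

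**Proof of Theorem 1.2.** In $d_1$ and $d_2$, lower both constraint coefficients by $\alpha$, raise both right-hand sides by $\beta$, and raise the objective coefficient by $\gamma$. Then $x=R$ is feasible, so $v'\ge(C+\gamma)R$.

If $\rho R\ge\rho+E$, use $d_1$. Its value is at most $C\rho/a$, so

$$v'-v\ge\gamma R+\frac{CER}{\rho+E}=\Phi_1.$$

If $\rho R<\rho+E$, use $d_2$. Its value is at most $Cb_1/\rho$, so

$$v'-v\ge\gamma R+C\min\{E/\rho,\ R+B/\rho\}=\Phi_1.$$

The objective of $d_3$ is $C/\rho$ times the left side of its constraint, so $val(d_3)=-BC/\rho$. Lower the constraint coefficient of $x_2$ by $\alpha$, raise the right-hand side by $\beta$, and raise the objective coefficient of $x_2$ by $\gamma$. With $r_0$ as in (3.2), the point $(0,r_0)$ is then feasible. Hence

$$v'-v\ge\frac{BC}\rho-(\sigma-\gamma)r_0=\Phi_2.$$

One of the three instances therefore has $v'-v\ge\Phi$, and equality follows from Theorem 1.1.

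Let $d_1^0$ denote $d_1$ constructed with $\alpha=\beta=0$. If $\alpha\ge\sigma$, we may replace its matrix by $0$, which makes it unbounded. If $\gamma>\sigma$, we may make $d_3$ unbounded as in Lemma 5.1. This proves (a).

For (b), associate with a polyhedral instance $d$ the instance $d^\dagger:=(-A^T,-c^*,-b)$, with spaces $Y^*,X^*$ and cones $C_Y^*,C_X^*$. This is the dual written as a maximization. The correspondence is an isometry that exchanges primal with dual feasibility and $\|b\|$ with $\|c^*\|$. By polyhedral duality, $val(d^\dagger)=-val(d)$ whenever $d$ is feasible. Apply the correspondence to the examples for (a) and their perturbations, constructed with $(\rho,B,\beta)$ and $(\sigma,C,\gamma)$ interchanged. This gives (b). $\square$

The bounds on primal solutions and on the value in (1), (3) and (4) are also attained when $\rho\le B$ and $\sigma\le C$. The instance $d_3$ has least feasible norm $B/\rho$, value $-BC/\rho$, and an optimal solution of norm $BC/(\rho\sigma)$. The instance $d_1^0$ has value $BC/\sigma$ and optimal solution $B/\sigma$.

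For (2), given $e,r>0$, put $m:=\min\{\rho,(\rho+e)/r\}$. The single inequality $mx\le mr-e$ in a free variable has primal distance $\max\{m,mr-e\}=\rho$. The point $x'=r$ has residual $e$ and lies at distance $e/m=D(e,r)$ from the feasible set.

Three infinite-dimensional examples explain the qualifications in Theorem 1.1.

**Example 5.2 (Attainment needs reflexivity).** Let $X$ be a non-reflexive Banach space. By James's theorem [9], some $x^*\in X^*$ of norm one does not attain its supremum on the unit ball. The system $x^*x=1$, with $C_X=X$, has primal distance $1$ and no solution of norm at most $1$. So the infimum in (1) is not attained.

Next take $C_X=X$, $Y=X\times\mathbf R$, $C_Y=\{(x,s):\|x\|\le s\}$, $Ax=(-x,0)$, $b=(0,1)$ and $c^*=x^*$. The feasible set is the unit ball, so $Opt(d)=\emptyset$. Under small linear perturbations the origin stays feasible and the feasible set stays bounded. By (3), the dual then stays feasible. Both distances are therefore positive.

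**Example 5.3 (Stability in $b$ alone is not enough).** Let $X$ and $Y$ be the finitely supported sequences, with the $\ell_1$-norm and the $\ell_\infty$-norm respectively. Take $Ax=x$, $C_X=X$, $C_Y=\{0\}$ and $c^*x=\sum_i x_i$. Every right-hand side is feasible and gives a finite value. The dual is infeasible, since summation is unbounded on $Y$. Thus Proposition 2.4 depends on the perturbations of $A$ allowed in (P).

**Example 5.4 (Continuity alone is not enough in (5b)).** Let $X=Y=\ell_2$, $C_X=X$, $C_Y=\{0\}$ and $d=(I,0,0)$. Both distances are at least $1$. Kakutani's map [10],

$$J(x):=\big(\sqrt{1-\|x\|^2},\,x_1,\,x_2,\ldots\big),$$

is a continuous self-map of the unit ball without a fixed point. Let $P$ be the radial retraction onto that ball. For any $\beta>0$, the map $g(x):=-\beta J(P(x/\beta))$ is continuous and satisfies $\|g(x)\|\le\beta$. A solution of $x+g(x)=0$ would give a fixed point $x/\beta$ of $J$. Hence $d'$ is infeasible.
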